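# THE ORDER OF THE PROJECTIONS AND THE CRITICAL CONDITION NUMBER OF GRAM–SCHMIDT ORTHOGONALIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The modified Gram–Schmidt procedure projects each column against the earlier vectors, oldest first. We study the procedures that visit these vectors in some other fixed order, the same for all columns. The *critical condition number* is the value of $\kappa(A)$ up to which the worst-case deviation from orthogonality, in the standard model of rounding, is at most the machine unit times a polynomial in the dimensions. For every family of orders closed under deletion of columns, this number is shown to be either infinite or at most 2, and a combinatorial criterion decides which. It is exactly 2 for the reversed order and 1 for the odd–even order. For the classical procedure it lies between $1+\sqrt2$ and $2+\sqrt5$. Beyond the upper bounds, a single rounding error can grow exponentially with the number of columns. The same bounds hold for actual binary arithmetic with rounding to nearest and recursive summation.

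*Key words:* Orthogonalization, rounding errors, least squares, Hankel operators.

## 1. Introduction.

Consider a real $m\times n$ matrix $A$ of rank $n$ with spectral condition number $\kappa(A)$, and let $u=2^{-t}$ be the machine unit. Björck [1] proved that the matrix $\bar Q$ computed by the modified Gram–Schmidt procedure satisfies

$$\|I-\bar Q^T\bar Q\|\le p(m,n)\,u\,\kappa(A) \tag{1.1}$$

for a polynomial $p$. He stressed that the bound holds whatever the order of the columns, which explained experiments by Rice [8].

A second order is involved, that of the projections. With $P_i=I-\bar q_i\bar q_i^T$, the procedure applies $P_{k-1}\cdots P_2P_1$ to column $k$. The opposite product $P_1P_2\cdots P_{k-1}$ also appears in [1, (5.1)], but only as a tool of the analysis. In exact arithmetic the factors commute, and in any order they cost the same and have norm one. We ask which orders can safely be used in the algorithm, and for which matrices.

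The same question can be put for the classical procedure, which is said in [1] to lose orthogonality on ill-conditioned matrices. How large must $\kappa(A)$ be for this to happen?

Ruhe [9] interpreted the classical and modified procedures as Jacobi and Gauss–Seidel steps. Björck and Paige [2] derived (1.1) from an equivalence with Householder's method, which uses the natural order. I know of no analysis of a single pass in another order.

For the classical procedure there are bounds of the form $O(u)\kappa(A)^{n-1}$, due to Kiełbasiński [6] and, for blocks, to Carson, Lund, Ma and Oktay [3]. They grow exponentially with $n$ for every $\kappa(A)>1$. Giraud, Langou, Rozložník and van den Eshof [4] gave a quadratic bound. Smoktunowicz, Barlow and Langou [10] showed that it requires a different formula for the diagonal of $R$, and exhibited numerical violations for the standard procedure. These results do not decide whether the standard procedure is stable when $\kappa(A)$ is fixed and $n$ is large.

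We shall see that the behavior changes at a small absolute constant. The reversed order is stable in all dimensions for $\kappa(A)<2$, and exponentially unstable in the worst case beyond 2. The classical procedure is stable for $\kappa(A)<1+\sqrt2$, and exponentially unstable in the worst case beyond $2+\sqrt5$. The full classification is stated in section 3.

## 2. Description of the procedures.

As in [1] we avoid square roots. Let $\prec$ be a linear order on $\{1,\dots,n\}$.

*Ordered Gram–Schmidt:*

For $k=1,\dots,n$ put $w=a_k$. For the indices $i<k$, taken in the order $\prec$, compute

$$r'_{ik}=(q_i')^Tv/d_i,\qquad w:=w-r'_{ik}q_i', \tag{2.1}$$

where $v$ is the current $w$. Finally put $q_k'=w$ and $d_k=w^Tw$.

*Classical Gram–Schmidt:*

The same, with $v=a_k$ throughout.

The natural order $1\prec2\prec\cdots\prec n$ gives the modified procedure. We put

$$J_i=\{l: l\succ i\}\quad\text{(ordered)},\qquad J_i=\{l:l\ne i\}\quad\text{(classical)}.$$

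Thus $J_i$ lists the subtractions that the inner product with $q_i'$ does not see.

Two numbers describe an order.

* Membership in $J_i$ cuts $\{i+1,\dots,n\}$ into maximal intervals, lying alternately inside and outside $J_i$. The *alternation* $\alpha$ is the largest number of such intervals for any $i$ (and 1 if $n=1$).
* The *reversal* $\nu$ is the greatest length of a sequence $i_1<\cdots<i_\nu$ with $i_1\succ\cdots\succ i_\nu$.

The natural order has $\alpha=\nu=1$. The reversed order has $\alpha=1$ and $\nu=n$. The odd–even order $1\prec3\prec5\prec\cdots\prec2\prec4\prec\cdots$ has $\alpha\ge n-2$.

A *family* is a set of orders, for varying $n$, that is closed under deleting an index and renumbering. This closure is natural, since a column whose nonzero entries lie in rows of its own has no influence on the others. For a family, $\alpha$ and $\nu$ denote the suprema over its members.

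## 3. Definitions and main result.

We use the standard model

$$\mathrm{fl}(x\circ y)=(x\circ y)(1+\epsilon),\qquad |\epsilon|\le u, \tag{3.1}$$

for the four arithmetic operations. Bars mark computed quantities, and we normalize them exactly:

$$\bar q_k=\bar q_k'/\|\bar q_k'\|,\qquad \bar r_{kk}=\|\bar q_k'\|,\qquad \bar r_{ik}=\bar r_{ii}\,\bar r_{ik}'.$$

If $\bar q_k'=0$, then $\bar q_k$ and its multipliers are taken to be zero. We write $E=(e_{ik})=\bar Q^T\bar Q-I$, and $U$ for the strict upper triangle of $E$. Norms without suffix are Euclidean or spectral, and $F$ marks the Frobenius norm.

A family, or the classical procedure, is *stable at $\kappa$* if there is a polynomial $p$ such that $\|E\|\le p(m)u$ for all $u$, all orders in the family, all $A$ with $\kappa(A)\le\kappa$, and all errors permitted by (3.1). The *critical condition number* $\kappa_*$ is the infimum of those $\kappa>1$ at which it is not stable.

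**THEOREM.** *For a family of orders,*

$$\kappa_*=\infty\qquad\text{if }\alpha<\infty,\ \nu<\infty, \tag{3.2}$$

$$2^{1/\alpha}\le\kappa_*\le2\qquad\text{if }\alpha<\infty,\ \nu=\infty, \tag{3.3}$$

$$\kappa_*=1\qquad\text{if }\alpha=\infty. \tag{3.4}$$

*In particular $\kappa_*=2$ for the reversed order. For the classical procedure,*

$$1+\sqrt2\le\kappa_*\le2+\sqrt5. \tag{3.5}$$

*Let $\kappa$ exceed the upper bound in* (3.3), (3.4) *or* (3.5). *Then there are constants $C$ and $\eta>0$ such that the following hold for all large $t$, for a suitable member of the family in the first two cases.*

(a) *There is a real square matrix of order at most $Ct$, with $\kappa(A)\le\kappa$, for which one error permitted by* (3.1), *all other operations being exact, gives $\|E\|=\eta$.*

(b) *Suppose that the arithmetic is $t$-digit binary with rounding to nearest and unlimited exponent range, and that inner products are summed from the first term to the last in this precision. Then there is a matrix of machine numbers with $n\le Ct$, $m\le t^C$ and $\kappa(A)\le\kappa$ for which $\|E\|>u^{1/2}$.*

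The lower bounds for $\kappa_*$ are proved in section 5. The upper bounds follow from either (a) or (b), which are proved in sections 6–8.

## 4. The equation for the errors.

In this section and the next, $c$ denotes absolute constants, and $mnu$ is assumed to be below a small absolute constant. Let $w^+$ be the computed result of step (2.1), and write

$$\bar r_{ik}=\bar q_i^Tv+\phi_{ik},\qquad w^+=w-\bar r_{ik}\bar q_i+\delta_{ik}.$$

The usual estimates [5, ch. 3] give

$$|\phi_{ik}|\le cmu\|v\|,\qquad \|\delta_{ik}\|\le cu(\|w\|+|\bar r_{ik}|).$$

In an ordered procedure it follows that $\|w^+\|\le(1+cmu)\|w\|$. Hence in all cases

$$\|v\|\le2\|a_k\|,\qquad |\bar r_{ik}|\le3\|a_k\|,\qquad \|\delta_{ik}\|\le cnu\|a_k\|.$$

Summing the steps for column $k$, we obtain

$$A+\Delta A=\bar Q\bar R,\qquad \|\Delta a_k\|\le cn^2u\|a_k\|. \tag{4.1}$$

Suppose that $\bar q_i\ne0$. In an ordered procedure we have $\bar q_i^Tw^+=-\phi_{ik}+\bar q_i^T\delta_{ik}$ and

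$$\bar r_{kk}\bar q_k=w^+-\sum_{l\in J_i,\ l<k}(\bar r_{lk}\bar q_l-\delta_{lk}).$$

We multiply this by $\bar q_i^T$. In the classical procedure we multiply column $k$ of (4.1) by $\bar q_i^T$ instead. In both cases the result is the *error equation*

$$r_{kk}e_{ik}+\sum_{l\in J_i,\ l<k}e_{il}r_{lk}=s_{ik},\qquad 1\le i<k\le n, \tag{4.2}$$

with $R=\bar R$ and

$$|s_{ik}|\le|\phi_{ik}|+cn^2u\|a_k\|. \tag{4.3}$$

We fix $\varepsilon=c(m+n^2)u$ so that $|s_{ik}|$ and $\|\Delta a_k\|$ are at most $\varepsilon\|a_k\|$.

For any upper triangular $R$ with positive diagonal and any strictly upper triangular $S=(s_{ik})$, equation (4.2) determines a symmetric $E$ with zero diagonal, column by column. For the natural order it reads $UR=S$, which is (6.7) of [1]. For the classical procedure it says that $S$ is the strict upper triangle of $ER$.

## 5. Bounds for the deviation from orthogonality.

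We begin with two estimates for the corner of a triangular matrix. The second is a form of the Wielandt–Kantorovich inequality.

**LEMMA 5.1.** *Let $R=\begin{pmatrix}R_{11}&R_{12}\\0&R_{22}\end{pmatrix}$ have its singular values in $[1,\kappa]$, and put $\gamma=(\kappa-\kappa^{-1})/2$. Then*

$$\|R_{12}\|\le\kappa-1,\qquad \|R_{12}R_{22}^{-1}\|\le\gamma\le\kappa-1.$$

The matrix $R_{12}$ is a block of $R-\kappa R^{-T}$. The singular values of the latter are $|\sigma-\kappa/\sigma|\le\kappa-1$, where $\sigma$ runs through those of $R$.

For the second estimate, let $x=(x_1,x_2)$ be a row vector with $x_2=-x_1R_{12}R_{22}^{-1}$. The second block of $xR$ vanishes, and hence so does that of $xRR^T$. Thus $x_2$ is the second block of $x(I-2RR^T/(\kappa^2+1))$. This gives $\|x_2\|\le\frac{\kappa^2-1}{\kappa^2+1}\|x\|$, which is equivalent to $\|x_2\|\le\gamma\|x_1\|$.

**LEMMA 5.2.** *If $R$ in* (4.2) *has its singular values in $[1,\kappa]$, then $\|U\|_F\le g(\kappa)\|S\|_F$, where*

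$$g(\kappa)=\alpha^{1/2}\kappa^{\alpha-1}\sum_{j=0}^{\nu-1}(\kappa^\alpha-1)^j\quad\text{(ordered)},\qquad g(\kappa)=\frac1{1-\gamma}\quad\text{(classical, }\gamma<1).$$

Fix $i$. Let $x_i$ consist of the $e_{il}$ with $l<i$ and $l\in J_i$. Let $y_i$ and $s_i$ be row $i$ of $U$ and of $S$.

Take one of the maximal intervals $I$ of section 2. Partition the leading submatrix of $R$ that ends with $I$ so that $R_{22}$ belongs to $I$. This submatrix also has its singular values in $[1,\kappa]$. Let $z$ be the row vector indexed by the $l<\min I$, with entries $e_{il}$ for $l\in J_i$ and zero otherwise. Then (4.2) for $k\in I$ becomes

$$e_IR_{22}+zR_{12}=s_I\quad\text{or}\quad e_I\operatorname{diag}(R_{22})+zR_{12}=s_I,$$

according as $I$ lies inside or outside $J_i$. Since $\|R_{22}^{-1}\|\le1$ and $r_{kk}\ge1$, Lemma 5.1 gives in either case

$$\|e_I\|\le(\kappa-1)\|z\|+\|s_I\|.$$

Let $\tau_j$ be $\|x_i\|$ plus the sum of $\|e_I\|$ over the first $j$ intervals. For the $j$th interval $\|z\|\le\tau_{j-1}$, so that $\tau_j\le\kappa\tau_{j-1}+\|s_I\|$. There are at most $\alpha$ intervals, and therefore

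$$\|y_i\|\le(\kappa^\alpha-1)\|x_i\|+\alpha^{1/2}\kappa^{\alpha-1}\|s_i\|. \tag{5.1}$$

Define the level of $i$ as the greatest length of a sequence $i_1<\cdots<i_j=i$ with $i_1\succ\cdots\succ i_j$. The entries of $x_i$ lie in column $i$ of $U$, in rows of lower level than $i$. Let $V_j$ be the Frobenius norm of the rows of $U$ of level at most $j$. Then (5.1) yields

$$V_j\le(\kappa^\alpha-1)V_{j-1}+\alpha^{1/2}\kappa^{\alpha-1}\|S\|_F,\qquad V_0=0.$$

As $V_\nu=\|U\|_F$, the ordered case is proved.

In the classical case there is one interval, and it lies inside $J_i$. Hence $\|y_i\|\le\gamma\|x_i\|+\|s_i\|$. Both $\sum\|x_i\|^2$ and $\sum\|y_i\|^2$ equal $\|U\|_F^2$, so $\|U\|_F\le\gamma\|U\|_F+\|S\|_F$. This completes the proof.

It remains to replace the condition of $\bar R$ by that of $A$.

**LEMMA 5.3.** *There is an absolute constant $c_0>0$ with the following property. Let $\kappa(A)\le\kappa$ and $0<\theta\le1$, and suppose that $g=g((1+\theta)\kappa)$ is defined. If $n^2\kappa^2g\varepsilon\le c_0\theta$, then no $\bar q_k$ vanishes and*

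$$\|E\|_F\le 2n\kappa g\varepsilon. \tag{5.2}$$

Scale $A$ so that its least singular value is 1. Then $\|\Delta A\|\le\theta/20$. Denote the right side of (5.2) by $B$, and suppose the assertion holds for the first $k-1$ columns.

By (4.1), $\bar r_{kk}$ is at least the distance of column $k$ of $A+\Delta A$ from the span of the preceding columns. Hence $\bar r_{kk}\ge\frac12$. By (4.2), column $k$ of $U$ has norm at most $2\kappa n^{1/2}(\varepsilon+3B)$. The leading $k\times k$ part $E_k$ of $E$ therefore satisfies

$$\|E_k\|_F\le13\kappa n^{1/2}B\le\theta/10.$$

Now (4.1) shows that the leading part of $\bar R$ has condition number at most $(1+\theta)\kappa$ and least singular value at least $\frac12$. Since $\|S\|_F\le n\kappa\varepsilon/\sqrt2$, Lemma 5.2 gives $\|E_k\|_F\le B$. The induction is complete.

We now fix $\kappa$. The number $g$ is bounded independently of $n$ in the following cases:

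* for every $\kappa$, if $\alpha$ and $\nu$ are finite;
* for $\kappa<2^{1/\alpha}$ and small $\theta$, if $\alpha$ is finite;
* for $\kappa<1+\sqrt2$ and small $\theta$, in the classical case.

If the hypothesis of Lemma 5.3 fails, then $1/u$ is bounded by a polynomial in $m$, and the trivial estimate $\|E\|\le n$ suffices. This proves (3.2) and the lower bounds in (3.3) and (3.5).

For an ordered procedure, $g(\kappa)\le\alpha^{1/2}\kappa^{\alpha\nu-1}$. With $\theta=1$, the bound (5.2) then gives

$$\|E\|_F\le\alpha^{1/2}n\varepsilon\,(2\kappa)^{\alpha\nu},$$

which for the natural order has the form (1.1).

## 6. Exponential solutions of the error equation.

Constants may from now on depend on $\kappa$.

**LEMMA 6.1.** *Let $\kappa>2$ for the reversed order, $\kappa>1$ for a family with $\alpha=\infty$, or $\kappa>2+\sqrt5$ for the classical procedure. Then there are $c>0$ and $\rho>1$ with the following property. For every large $n$ divisible by 4, equation* (4.2) *has a nonzero solution with*

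$$\|E\|_F\ge c\rho^n\|S\|_F,$$

*for a suitable order in the second case, and with the singular values of $R$ in an interval $[\sigma,\kappa\sigma]$ containing* 1.

A family with $\nu=\infty$ contains all the reversed orders, so the first case applies to it.

For a scalar or matrix function $f(z)=\sum f_jz^j$, let $T(f)$ denote a finite upper triangular (block) Toeplitz matrix with entries $f_{k-i}$. If $f$ and $f^{-1}$ are bounded and analytic in the unit disc, then $\|T(f)\|\le\sup\|f\|$ and $T(f)^{-1}=T(f^{-1})$.

*The reversed order.*

Let $f$ be the outer function with $f(0)>0$ whose modulus at $e^{i\theta}$ is $\kappa$ for $|\theta|<\theta_0$ and 1 otherwise. Its coefficients are real, $1\le|f|\le\kappa$ in the disc, and $f_0=\kappa^{\theta_0/\pi}$. Since $\kappa>2$, we can choose $\theta_0>0$ so small that

$$f_0<\kappa-1. \tag{6.1}$$

We first show that the Hankel matrix $H=(f_{j+l+1})_{j,l\ge0}$ has norm at least $\kappa-1$. The argument adapts the classical one for a symbol with a jump; see [7].

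For $0<\epsilon<1$ put $\psi(z)=(1-ze^{-i\theta_0})^{\epsilon-1}$ and $y=(f\psi)^{1/2}$. Then $y$ belongs to the Hardy space $H^2$, and

$$\sum_{j,l}f_{j+l+1}\bar y_j\bar y_l=\frac1{2\pi}\int f\,\overline{zy^2}\,d\theta=\frac1{2\pi}\int|f|^2\,\overline{z\psi}\,d\theta,$$

where the bars here denote conjugation. Since $\int z\psi\,d\theta=0$, it follows that

$$\|H\|\ge\frac{(\kappa^2-1)\left|\int_{|\theta|<\theta_0}z\psi\,d\theta\right|}{\int|f||\psi|\,d\theta}.$$

We have $|\psi|=|2\sin\frac12(\theta-\theta_0)|^{\epsilon-1}$. As $\epsilon\to0$, the measure $\epsilon|\psi|\,d\theta$ therefore concentrates at $\theta_0$, with mass 1 on each side. The argument of $z\psi$ has a limit as $\theta\uparrow\theta_0$ and $\epsilon\to0$. The quotient thus tends to $(\kappa^2-1)/(\kappa+1)=\kappa-1$, as claimed.

For $0\le\tau<1$ the matrix $H_\tau=(\tau^{j+l+1}f_{j+l+1})$ is compact and symmetric. Its norm is continuous in $\tau$, vanishes at 0, and has supremum at least $\|H\|$. By (6.1) there are $\tau\in(0,1)$ and a real $\xi\ne0$ in $\ell^2$ with $H_\tau\xi=\mp f_0\xi$. Putting $\lambda=\pm1/\tau$ and $h_j=\tau^{-j}\xi_j$, we get

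$$f_0h_j+\sum_{l\ge0}\lambda^{-2l-1}f_{j+l+1}h_l=0,\qquad j\ge0. \tag{6.2}$$

The $h_j$ are bounded, because $f_0|h_j|\le\kappa\sum_l\tau^{l+1}|\xi_l|$.

Take $R=T(f(z^2))$, put $e_{i,i+2j+1}=\lambda^ih_j$, and let $e_{ik}=0$ when $k-i$ is even. For the reversed order, the sum in (4.2) runs over $l<i$. If it were extended to all integers $l<i$, the left side would vanish by (6.2). The missing terms $l\le0$ contribute at most $\kappa\sup|h_j|\sum_{l\le0}|\lambda|^l$. So the $s_{ik}$ are bounded, while $\|E\|_F\ge c|\lambda|^n$. Any $\rho<|\lambda|$ will do.

*Unbounded alternation.*

By deleting indices we find in the family an order on $\{1,\dots,n\}$ with $J_1=J=\{2,4,\dots,n\}$. Let

$$f(z)=\exp(\mu\arctan z),\qquad \mu=(2/\pi)\log\kappa.$$

Since $|\operatorname{Re}\arctan z|<\pi/4$ in the disc, we have $\kappa^{-1/2}\le|f|\le\kappa^{1/2}$. Take $R=1\oplus T(f)$. The equations (4.2) with $i=1$ and $k\in J$ form the closed system

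$$e_{1J}R_{JJ}=s_{1J}. \tag{6.3}$$

Here $R_{JJ}$ is the Toeplitz matrix of the even part $\cosh(\mu\arctan z)$ of $f$, regarded as a function of $z^2$. In that variable the function has a unique zero of least modulus. It is simple, and lies at $-\tanh^2(\pi/2\mu)$, inside the disc. The entries in the first row of $R_{JJ}^{-1}$ therefore grow like $\coth^{2j}(\pi/2\mu)$. It suffices to take $s_{12}=1$ and all other $s_{ik}=0$.

*The classical procedure.*

Let $O=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $K=\operatorname{diag}(1,-1)$. Note that $O^TKO$ has zero diagonal. For $\xi>0$, $\omega\ge1$ and $0\le\chi\le\frac13$ put

$$\varphi_1=\xi(1+\omega z),\qquad \varphi_2=(1-\chi z)/\xi,\qquad \varphi_3=(\omega-\chi-\omega\chi z)^{1/2},$$

$$f(z)=\begin{pmatrix}\varphi_1I&\varphi_3O\\ z\varphi_3O^T&\varphi_2I\end{pmatrix}.$$

These functions are analytic on the closed disc, and $\varphi_1\varphi_2-z\varphi_3^2=1$. Hence $f^{-1}$ is analytic too. On the unit circle the singular values of $f$ are $\sigma^{\pm1}$, where

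$$\sigma^2+\sigma^{-2}=|\varphi_1|^2+|\varphi_2|^2+2|\varphi_3|^2. \tag{6.4}$$

Take first $\omega=1$, $\chi=\frac13$ and $\xi^2=\sqrt5/3$. With $x=\operatorname{Re}z$, the right side of (6.4) is

$$\frac{\sqrt5}3(2+2x)+\Big(\frac{2\sqrt5}3-\frac{2x}{\sqrt5}\Big)+\frac23\sqrt{5-4x}\ \le\ 2\sqrt5,$$

because $\sqrt{5-4x}\le\sqrt5-2x/\sqrt5$. This means that $\sigma^{\pm2}\le2+\sqrt5$. By continuity we can increase $\omega$ slightly above 1 and keep $\sigma^{\pm2}\le\kappa$.

The matrix $X=T(f)$ is upper triangular with positive diagonal. Let $R=X^{-1}$. Let $D$ be diagonal with $4\times4$ blocks $(-\omega^2)^j(K\oplus0)$, for $j=0,\dots,n/4-1$.

Consider diagonal block $j$ of $X^TDX$. Its lower right $2\times2$ part is a multiple of $O^TKO$. For $j\ge1$ its upper left part is

$$\xi^2\big((-\omega^2)^j+\omega^2(-\omega^2)^{j-1}\big)K=0.$$

So the diagonal of $X^TDX$ is $\Lambda=\operatorname{diag}(\xi^2,-\xi^2,0,\dots,0)$.

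Put $E=X^TDX-\Lambda$. Then $ER=X^TD-\Lambda R$, and $X^TD$ is lower triangular. Thus $S$ is the strict upper triangle of $-\Lambda R$, which is bounded. On the other hand,

$$\|E\|\ge\omega^{n/2-2}/\kappa-\xi^2. \tag{6.5}$$

The lemma is proved.

## 7. Growth of a single rounding error.

We now prove (a). Apply Lemma 6.1 with an admissible $\kappa_0<\kappa$, and choose $0<\eta\le\frac12$ with

$$\kappa_0\sqrt{(1+\eta)/(1-\eta)}\le\kappa.$$

Let $E^{pq}$ be the solution of (4.2) when $s_{pq}=1$ and all other entries of $S$ vanish. By linearity, some $E^{pq}$ has norm at least $c\rho^nn^{-3/2}$. This exceeds $4\kappa/u$ for some $n=O(t)$.

Put $\delta=\eta/\|E^{pq}\|$ and $E=\delta E^{pq}$. Choose a square $\bar Q$ with $\bar Q^T\bar Q=I+E$, and *define* $A=\bar QR$. Then $\kappa(A)\le\kappa$.

We claim that the procedure can return exactly $\bar Q$ and $R$. Suppose that it has done so up to step $(i,k)$. Then

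$$v=r_{kk}\bar q_k+r_{ik}\bar q_i+\sum_{l\in J_i,\ l<k}r_{lk}\bar q_l,$$

and (4.2) gives $\bar q_i^Tv=r_{ik}+s_{ik}$. Exact arithmetic therefore produces $r_{ik}$, except at step $(p,q)$, where an error $-\delta$ is needed.

At that step $\|v\|\ge r_{qq}\sqrt{1-\eta}$. We are free to multiply $\bar Q$ on the left by an orthogonal matrix. Let the first coordinate axis bisect the smaller of the angles between $\bar q_p$ and $\pm v$. The first product in $\bar q_p^Tv$ then has modulus at least $\|v\|/2$. The error $-\delta$ is obtained from a relative error in this one multiplication of size at most

$$\frac{2\delta}{r_{qq}\sqrt{1-\eta}}. \tag{7.1}$$

Since $r_{qq}\ge1/\kappa$, this is less than $u$, and (a) follows.

The matrices need not be large. In the classical case take $\omega=2$, $\chi=0$, $\xi^2=\frac13$ and $n=120$. By (6.4) we may take $\kappa_0=5+2\sqrt6$. The matrix $S$ has four nonzero entries, each of modulus $\frac13$, in columns with $r_{qq}=3^{-1/2}$. By (6.5) one of the corresponding $E^{pq}$ has norm above $2^{54}$. With $\eta=\frac13$, the quantity (7.1) is below $2^{-53}$.

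Hence *there is a $120\times120$ matrix with $\kappa(A)<14$ on which one relative error below $2^{-53}$ makes the classical procedure end with $\|E\|=\frac13$.*

## 8. Failure in rounded binary arithmetic.

To prove (b) we cannot prescribe the errors. We therefore force one error that is too large to be cancelled by the others. As in Läuchli's example [1, section 2], it comes from small terms that are lost in a sum.

*Choice of $R$.* Apply Lemma 6.1 with an admissible $\kappa_0<\kappa$. Let $\beta$ be a small fixed power of 2.

For unbounded alternation, take the matrix $1\oplus T(f)$ of section 6 and put $r_{12}=\beta$. Let $\Gamma$ be the norm of the first row of $R_{JJ}^{-1}$.

In the other two cases, let $R_0$ be the matrix of the lemma, indexed by $3,\dots,n$. Let $\Gamma$ be the norm of its solution map $S\mapsto U$, with respect to Frobenius norms. Put $Y=\operatorname{diag}(R_0)^{-1}$ for the reversed order and $Y=R_0^{-1}$ for the classical procedure. For $3\le p<q$, let $S^{pq}$ have the entries $Y_{pi}$ in the positions $(i,q)$ with $i<q$, and zeros elsewhere.

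The leading sections of $Y$ have inverses of norm at most $\kappa$. So every $S$ is a combination of the $S^{pq}$ whose coefficients have moduli summing to at most $n\kappa\|S\|_F$. We can thus choose $p<q$ such that the solution belonging to $S^{pq}$ has norm at least $\Gamma/(n\kappa)$. Take $R=I_2\oplus R_0$ and put $r_{12}=r_{1p}=r_{2q}=\beta$.

In every case $r_{11}=r_{22}=1$, and $\kappa(R)$ stays below a constant less than $\kappa$ if $\beta$ is small. We choose $n=O(t)$ such that $\Gamma\ge1/u$.

*Choice of $A$.* Let $M$ be a power of 4 between $n^N$ and $4n^N$, where the constant $N$ is fixed at the end. Put $m=M+n-1$, and let $\mathbf 1$ be the vector of $M$ ones.

Let $Q_0$ have as columns $(1,0,0)^T$, $(0,M^{-1/2}\mathbf 1,0)^T$ and the last $n-2$ coordinate vectors. Let $A$ be $Q_0R$ rounded, with the first column replaced by

$$a_1=(1,\zeta\mathbf 1,0)^T,\qquad \zeta=\beta uM^{1/2}/2.$$

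For large $t$ we have $\kappa(A)\le\kappa$.

The second column is $(\beta,M^{-1/2}\mathbf 1,0)^T$. In $a_1^Ta_2$, each of the $M$ terms $\beta u/2$ is lost when it is added to $\beta$. Similarly $\bar d_1=1$. Hence $\bar r'_{12}=\beta$ and $\bar q_2=(0,M^{-1/2}\mathbf 1,0)^T$, so that

$$e_{12}\ge\beta Mu/4. \tag{8.1}$$

*The other errors.* Suppose, contrary to (b), that $\|E\|\le u^{1/2}$. Write $O^*(x)$ for a quantity bounded by $x$ times a polynomial in $n$ that does not depend on $N$. We take $t$ large, depending on $N$, so that $mu^{1/2}\le1$.

By (4.1), $\bar R^T\bar R=R^TR+O^*(u^{1/2})$. The triangular matrix $Z=\bar RR^{-1}$ has a positive diagonal and satisfies $Z^T=Z^{-1}+O^*(u^{1/2})$. So $Z=I+O^*(u^{1/2})$, and

$$\bar R=R+O^*(u^{1/2}),\qquad \bar Q=Q_0+O^*(u^{1/2}). \tag{8.2}$$

The error in a recursively summed inner product $x^Ty$ is at most a constant times

$$mu\sum_{j\le M+1}|x_jy_j|+nu\sum_{j>M+1}|x_jy_j|. \tag{8.3}$$

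Up to $O^*(u)$, the vector $v$ in step $(i,k)$ is a sum of some of the terms $\bar r_{lk}\bar q_l$. The columns of $Q_0$ have disjoint supports. By (8.2), the first sum in (8.3) for $\bar q_i^Tv$ is therefore $O^*(u^{1/2})$, unless $i\le2$ and $r_{ik}\ne0$. Outside these exceptions, the error in the inner product is $O^*(u)$.

For $i\ge3$, (8.3) also shows that the relative error in $\bar d_i$ is $O^*(u)$. For $i\le2$ it is $O(mu)$, but outside the exceptions it multiplies $\bar r_{ik}=O^*(u^{1/2})$.

Finally, replacing $\bar R$ by $R$ in (4.2) changes $s_{ik}$ by $O^*(u)$. By (4.3) we conclude that $E$ satisfies (4.2) with the matrix $R$ itself, and with

$$s_{ik}=O^*(u)\quad\text{unless } i\le2 \text{ and } r_{ik}\ne0. \tag{8.4}$$

*The contradiction.* For unbounded alternation, the right side of (6.3) is $(e_{12},O^*(u),\dots,O^*(u))$. Since $R_{JJ}^{-1}$ is triangular Toeplitz, its norm is at most $n^{1/2}\Gamma$. Hence

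$$\|U\|_F\ge\Gamma\,(e_{12}-O^*(u)).$$

In the other two cases, rows 1 and 2 of (4.2), together with (8.4), give

$$e_{1i}=O^*(u)\quad(3\le i<p),\qquad e_{2i}=-\beta e_{12}Y_{pi}+O^*(u)\quad(3\le i<q).$$

The equations with $i\ge3$ form the system (4.2) for $R_0$, with right side

$$s_{ik}-e_{1i}r_{1k}-e_{2i}r_{2k}=\beta^2e_{12}S^{pq}_{ik}+O^*(u).$$

Consequently

$$\|U\|_F\ge\Gamma\big(\beta^2e_{12}/(n\kappa)-O^*(u)\big).$$

By (8.1), a sufficiently large $N$ gives $\|U\|_F\ge\Gamma u\ge1$ in every case. For large $t$ this contradicts $\|E\|\le u^{1/2}$. The proof of the theorem is complete.

## 9. Errors in the least squares solution.

To minimize $\|b-Ax\|$ we treat $b$ as column $n+1$, obtaining multipliers $\bar y$ and a final vector $\bar w$. By (4.1), the exact solution for the data $A+\Delta A$, $b+\Delta b$ is

$$\bar R^{-1}\bar y+\bar R^{-1}(I+E)^{-1}\bar Q^T\bar w. \tag{9.1}$$

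The first term is the computed solution, apart from the errors of back-substitution.

The derivation of (4.2) gives $\|\bar Q^T\bar w\|\le\|E\|_F\|\bar y\|+n^{1/2}\varepsilon\|b\|$, even if $\bar w=0$. Fix $\kappa$ in one of the ranges of stability of section 5. Then (5.2), (9.1) and the perturbation bound [1, (7.6)] show that, under the hypothesis of Lemma 5.3, the error in the solution is at most $u\|b\|/\|A\|$ times a polynomial in $m$.

Conversely, in the example of section 7 some column $k$ of $U$ has norm at least $\eta/\sqrt{2n}$. Use the first $k-1$ columns of that example as the matrix, and the $k$th as $b$. There is no perturbation of the data, and the second term of (9.1) has norm at least

$$\frac{\eta}{(1+\eta)\,\kappa\sqrt{2n}}.$$

Here $\|x\|\le\kappa$ and $n=O(t)$. Thus *only $O(\log t)$ of the $t$ digits of the solution are correct, although the problem is well conditioned.*

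## 10. Conclusions.

The stability of the modified procedure is independent of the order of the columns, but not of the order of the projections. A family of orders is stable at every fixed condition number precisely when both its alternation and its reversal are bounded. Every other family fails on some matrices with $2<\kappa(A)<1+\sqrt2$, a range in which the classical procedure is still stable. The odd–even order, which would arise if the vectors were stored alternately in two places and visited one place at a time, fails for condition numbers arbitrarily close to 1. These are worst-case statements, and they say nothing about how often such matrices occur.

Three points are left open. The exact value of $\kappa_*$ has not been found for the classical procedure, nor in (3.3) when $\alpha>1$. The behavior at the critical value itself has not been examined. Procedures that change the relative order of two projections from one column to the next are not covered by the classification.

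## REFERENCES

1. Björck, Å., *Solving Linear Least Squares Problems by Gram–Schmidt Orthogonalization*, BIT 7 (1967), 1–21.
2. Björck, Å. and Paige, C. C., *Loss and Recapture of Orthogonality in the Modified Gram–Schmidt Algorithm*, SIAM J. Matrix Anal. Appl. 13 (1992), 176–190.
3. Carson, E., Lund, K., Ma, Y. and Oktay, E., *On the Loss of Orthogonality in Low-Synchronization Variants of Reorthogonalized Block Classical Gram–Schmidt*, arXiv:2408.10109 (2024).
4. Giraud, L., Langou, J., Rozložník, M. and van den Eshof, J., *Rounding Error Analysis of the Classical Gram–Schmidt Orthogonalization Process*, Numer. Math. 101 (2005), 87–100.
5. Higham, N. J., *Accuracy and Stability of Numerical Algorithms*, 2nd ed., Philadelphia: SIAM 2002.
6. Kiełbasiński, A., *Analiza numeryczna algorytmu ortogonalizacji Grama–Schmidta*, Matematyka Stosowana 2 (1974), 15–35.
7. Peller, V. V., *Hankel Operators and Their Applications*, New York: Springer 2003.
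8. Rice, J. R., *Experiments on Gram–Schmidt Orthogonalization*, Math. Comp. 20 (1966), 325–328.
9. Ruhe, A., *Numerical Aspects of Gram–Schmidt Orthogonalization of Vectors*, Linear Algebra Appl. 52/53 (1983), 591–601.
10. Smoktunowicz, A., Barlow, J. L. and Langou, J., *A Note on the Error Analysis of Classical Gram–Schmidt*, Numer. Math. 105 (2006), 299–313.
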